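# OPTIMAL WORST-CASE FILL-IN FOR SPARSE APPROXIMATE INVERSES UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a nonsingular matrix $A$ of order $n$ and spectral condition number $\kappa$ has a good approximate inverse with $s$ nonzeros per row and column, in unknown positions. This paper determines, assuming the Exponential Time Hypothesis (ETH), the power of $\kappa$ in the fill-in that an efficient method needs in the worst case. A randomized polynomial-time algorithm attains twice the spectral norm of the original residual with $O(s\kappa^2\log n)$ nonzeros per row and column. A sparse-sparse iteration of Chow and Saad satisfies a similar bound column by column. The main result is that, under ETH, no polynomial-time algorithm can replace $\kappa^2$ by a lower power, even if it only has to improve on $M=0$ by one percent in $\|I-AM\|_F^2$. In particular, under ETH, for every $\delta>0$ and already for $\kappa\le n^{1/2+\delta}$, sparse matrices that have an accurate approximate inverse with $n^{1+\delta}$ nonzeros cannot be distinguished from those that have no useful one with $n^{2-\delta}$ nonzeros. An analogous lower bound holds for factorized approximate inverses of symmetric positive definite matrices.

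**Key words.** approximate inverse, preconditioning, sparsity pattern, fill-in, hardness of approximation

**AMS subject classifications.** 65F08, 65F35, 65F50, 68Q17

## 1. Introduction

Approximate inverse preconditioners are attractive because applying them takes only a sparse matrix-vector product. Following Benson and Frederickson [5], one usually looks for a sparse matrix $M$ that makes

$$\|I-AM\|_F^2=\sum_{j=1}^n\|e_j-Am_j\|_2^2 \tag{1.1}$$

small. Once the positions of the nonzeros are fixed, this is a collection of least squares problems. The difficulty lies in choosing the positions. When a method fails, the user does not know whether $A$ has no sparse approximate inverse or whether a good pattern was missed.

Cosgrove, Díaz and Griewank [9] and Grote and Huckle [12] enlarge the pattern greedily. Chow and Saad [8] let it emerge from a descent iteration with dropping. They report that entries chosen early sometimes have to be exchanged for others, and that they found no effective rule for doing so [8, §2.5.2]. They also note that it is hard to tell in advance whether the inverse admits a sparse approximation [8, §3.1]. This paper asks how well any efficient method can do on these two questions.

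Let $\kappa=\kappa(A)=\|A\|_2\|A^{-1}\|_2$. Call the largest number of nonzeros in a row or column of $X$ its *width*, $\operatorname{wd}(X)$. Suppose that

$$\operatorname{wd}(M_*)\le s,\qquad \|I-AM_*\|_2\le\epsilon<1 \tag{1.2}$$

for some unknown $M_*$. We show that about $s\kappa^2$ nonzeros per column suffice to compete with $M_*$. We then prove that, under ETH, the exponent of $\kappa$ is optimal among polynomial-time algorithms. Here ETH is the hypothesis that, for some $\epsilon_0>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon_0N})$; see [15]. For the objective (1.1), the optimal exponent is attained by an iteration from [8] that makes no exchanges at all.

Earlier complexity results mostly concern one right-hand side and a rectangular matrix. Natarajan [19] proved that sparse approximate solution is NP-hard and analyzed the greedy method. Arora et al. [2], Amaldi and Kann [1], and Foster, Karloff and Thaler [10] ruled out approximation factors $2^{\log^{1-\delta}n}$ for problems of this kind, under quasipolynomial hardness assumptions. Gottlieb and Neylon [11] and Bhattiprolu et al. [7] treated sparse null bases and sparse null vectors.

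The closest work is that of Lin, Mirrokni and Woodruff [18]. Assuming a form of the Small-Set Expansion Hypothesis, they prove a conjecture of Axiotis and Sviridenko [4]. It states that an efficient algorithm which nearly matches the best sparse least squares fit must lose, in sparsity, a factor almost linear in the restricted condition number of the normal equations. This corresponds to our $\kappa^2$.

Hardness for one right-hand side does not settle the preconditioning problem. Assumption (1.2) says that *all* columns have sparse approximations and that these form an excellent preconditioner. An algorithm could exploit this, as self-preconditioning [8] tries to do. In addition, a preconditioner need not come close to the best residual to be useful. Our lower bound holds under (1.2), separates residuals near zero from residuals near one, and rests on ETH. Its condition numbers are powers of $n$. The largest possible gap, nearly linear against nearly quadratic storage, appears as soon as $\kappa$ exceeds $\sqrt n$ by a small power of $n$.

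The upper bounds are in §2. The lower bound, which is the main contribution, is stated and proved in §3. Section 4 applies it to exchange strategies and factorized preconditioners.

## 2. Construction of an approximate inverse with bounded fill-in

### 2.1. Dropping in the search direction

The following is the variant in [8, §2.5.2] that searches along the residual of the normal equations. Each step admits one new nonzero.

ALGORITHM 2.1. (Sparse-sparse iteration for column $j$)

1. Set $m:=0$, $r:=e_j$, $S:=\emptyset$.
2. Repeat steps 3–5 *lfil* times, stopping if $r=0$.
3. Set $p:=A^Tr$. Add to $S$ an index $i\notin S$ with largest $|p_i|$, if any index remains.
4. Let $d$ equal $p$ on $S$ and zero elsewhere.
5. Set $\alpha:=(r,Ad)/(Ad,Ad)$, $m:=m+\alpha d$, $r:=r-\alpha Ad$.

Its analysis is the standard one for greedy methods [19, 20]. We include it for comparison with the lower bound.

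PROPOSITION 2.2. *Let $A$ be nonsingular and let $m_*$ have at most $s\ge1$ nonzeros. In exact arithmetic, Algorithm 2.1 returns a vector with at most lfil nonzeros and*

$$\|e_j-Am\|_2^2\le\|e_j-Am_*\|_2^2+\exp\left(-\frac{\mathit{lfil}}{s\kappa^2}\right).$$

*Proof.* Put $f(m)=\|e_j-Am\|_2^2$. One step lowers $f$ by $\|d\|_2^4/\|Ad\|_2^2\ge\|d\|_2^2/\|A\|_2^2$. By the choice of the new index, the restriction of $p$ to the support of $m_*-m$ has norm at most $\sqrt s\,\|d\|_2$. Hence

$$f(m)-f(m_*)=2(p,m_*-m)-\|A(m_*-m)\|_2^2\le s\|d\|_2^2\|A^{-1}\|_2^2 .$$

The difference $f(m)-f(m_*)$ starts at no more than one and never increases. While it is positive, each step multiplies it by at most $1-1/(s\kappa^2)$. □

### 2.2. Control of the spectral norm

Small column residuals do not guarantee that $M$ is nonsingular. The same fill-in, up to a logarithm, also suffices in the spectral norm. The last step of the proof uses the random rounding of Arora, Hazan and Kale [3].

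PROPOSITION 2.3. *Given a nonsingular rational $A$ of order $n\ge2$, an integer $s$ and a rational $\epsilon>0$ for which (1.2) can be satisfied, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a matrix $M$ with*

$$\operatorname{wd}(M)=O(s\kappa^2\log n),\qquad\|I-AM\|_2\le2\epsilon .$$

*Proof.* Enlarge $s$ to a perfect square. Compute rational upper bounds $a,a'$ on $\|A\|_2,\|A^{-1}\|_2$, each within a factor of two, and put $\eta=\epsilon a'$. Every row and column of $E=A^{-1}-M_*$ has 2-norm at most $\eta$.

Obtain $M_0$ from $A^{-1}$ by dropping the entries of magnitude at most $\eta/\sqrt s$. In each row or column, at most $s$ surviving entries lie outside the pattern of $M_*$. Thus $M_0$ and $X_*=M_*-M_0$ have width at most $2s$. Each entry of $X_*$ is bounded by $|E_{ij}|$, with an additional $\eta/\sqrt s$ on the pattern of $M_*$. Its absolute row and column sums are therefore at most $(1+\sqrt2)\eta\sqrt s$. It follows that the convex constraints

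$$\|X\|_1,\ \|X\|_\infty\le3\eta\sqrt s,\qquad\|I-A(M_0+X)\|_2\le3\epsilon/2$$

hold on the Frobenius ball about $X_*$ of radius $\min\{\eta/(2n),\epsilon/(2a)\}$. The ellipsoid method [13] finds a feasible $X$ in polynomial time.

Let $\Lambda=\lceil32(aa')^2\ln(8n)\rceil$ and $\zeta=\eta/(\Lambda\sqrt s)$. Independently replace each entry $x$ of $X$ with $|x|<\zeta$ by $\zeta\operatorname{sign}x$ with probability $|x|/\zeta$, and by zero otherwise. Call the result $\hat X$.

The errors have mean zero and magnitude at most $\zeta$. Their variances sum to at most $V=3\eta^2/\Lambda$ in each row and column. The matrix Bernstein inequality [21, Theorem 1.6] gives

$$\Pr\{\|\hat X-X\|_2\ge\lambda\}\le2n\exp\left(-\frac{\lambda^2}{2V+2\zeta\lambda/3}\right),$$

which is at most $1/4$ for $\lambda=\epsilon/(2a)$.

Each row and column of $\hat X$ has at most $3\Lambda s$ nonzeros in expectation. By Chernoff's bound, $\operatorname{wd}(\hat X)>6\Lambda s$ has probability at most $2ne^{-\Lambda s}\le1/4$. Take $M=M_0+\hat X$. □

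## 3. Theoretical limits on pattern selection

### 3.1. The lower bound

We set $\kappa(X)=\infty$ when $X$ is singular.

THEOREM 3.1. *Fix rational numbers $0<\delta<\gamma\le1$ and $\beta>0$, and assume ETH. There is a $\mu>0$ such that no polynomial-time algorithm, given a nonsingular lower triangular rational matrix $A$ of order $n$ with*

$$\operatorname{wd}(A)\le n^\delta,\qquad\kappa(A)\le n^{\gamma/2+\beta+\delta},$$

*distinguishes the following two cases.*

1. *Some lower triangular $M$ of width at most $n^\delta$ satisfies $\|I-AM\|_2\le n^{-\mu}$.*
2. *Every real $M$ with at most $n^{1+\gamma-\delta}$ nonzeros satisfies*
$$\|I-AM\|_F^2\ge(1-n^{-\mu})\,n\qquad\text{and}\qquad\kappa(AM)\ge n^\beta .$$

The reduction is deterministic, so the randomized form of ETH also excludes randomized algorithms. On the other hand, if $\kappa(A)\le n^{\gamma/2-2\delta}$, then Proposition 2.3 does distinguish the two cases. Since $\beta$ and $\delta$ may be arbitrarily small, the transition occurs when $\kappa^2$ reaches the permitted fill-in per column.

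We reduce from the problem of deciding whether a graph has a $\nu$-clique, that is, $\nu$ mutually adjacent vertices. The exponent in the size of the reduction must not depend on $\nu$.

PROPOSITION 3.2. *Fix integers $b,\nu\ge3$ and a rational $\beta>0$, and put $\mu_0=1/(14b^2)$. From a graph with $q$ vertices one can construct a nonsingular lower triangular rational matrix $A$ of order $n$, where $q\le n=O(q^{7b^2})$, and a coordinate projector $\Pi$ of rank at least $n-n^{1-\mu_0}$. The time is polynomial in $n$, with an exponent independent of $\nu$, and the following hold.*

1. *$\operatorname{wd}(A)\le n^{2/b}$ and $\kappa(A)\le n^{1/2+\beta+2/b}$.*
2. *If the graph has a $\nu$-clique, then $\|I-AM\|_2\le n^{-\mu_0}$ for some lower triangular $M$ of width at most $n^{2/b}$.*
3. *If it has none, then every $x$ with at most $n^{1-2/b}$ nonzeros satisfies*
$$\|\Pi Ax\|_2\le n^{-\beta}\|Ax\|_2. \tag{3.1}$$

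The unknowns will be arranged in levels, each made up of cells that hold tensors. Heavily weighted equations require each tensor to be split into pieces and passed to the next level. A clique supplies a basis of tensors that can be passed on repeatedly with very little fill-in. Without a clique, every nonzero tensor breaks into many pieces at every level. Expander graphs prevent the pieces from cancelling while keeping the number of cells under control.

The pieces retain enough mass in a 1-norm, and converting this to a 2-norm costs a factor $\sqrt n$. This factor determines the condition number.

For the construction, let $\omega$ be a power of two and set

$$g=\omega^b,\quad h=g^4,\quad D=h^\nu,\quad L=D^3,\quad Q=D^{4b},\quad K=Q^b,$$

$$k=16\nu b,\qquad t=bk .$$

Then

$$\omega^k=D^4,\qquad g^k=\omega^t=Q\ge D^{12},\qquad g^t=K. \tag{3.2}$$

Choose the least $\omega$ that gives $D\ge q$ and exceeds a sufficiently large constant depending on the fixed parameters. Thus $D=O(q)$. Add isolated vertices so that the graph has exactly $D$ vertices.

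The notation $\tilde O$ hides constants and powers of $\log D$ that depend on $b$ and $\nu$. Such factors are smaller than any fixed positive power of $\omega$ when $\omega$ is large. We also use the fact that width is subadditive and submultiplicative.

### 3.2. Splitting a tensor

Identify the vertices with the tuples $w=(w_1,\dots,w_\nu)\in\mathbb F_h^\nu$. For $i\in\mathbb F_h$, define $\phi_{w,i}\in\mathbb R^h$ by

$$\phi_{w,i}(x)=g^{-2}(-1)^{\operatorname{Tr}(ix+w_1x^3+w_2x^5+\dots+w_\nu x^{2\nu+1})},\qquad x\in\mathbb F_h,$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For each $w$ these vectors form an orthonormal basis.

Weil's bound [17, Theorem 5.38] states that $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(\deg f-1)\sqrt h$ for a polynomial $f$ of odd degree. Consequently

$$|(\phi_{w,i},\phi_{w',i'})|\le2\nu/g^2\qquad(w\ne w'). \tag{3.3}$$

Let $Y=(\mathbb R^h)^{\otimes\nu}$, a Euclidean space of dimension $D$. For each pair $p=(a,a')$ with $1\le a<a'\le\nu$ we introduce two kinds of labels.

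- The *edge labels* are the tuples $\lambda=(p,w,i,w',i')$ with $w$ adjacent to $w'$. They form a set $\Lambda_p$. Let $P_\lambda$ be the orthogonal projector onto the tensors that have the factor $\phi_{w,i}$ in position $a$ and the factor $\phi_{w',i'}$ in position $a'$.
- The *slack labels* are $(p,1),\dots,(p,2g)$.

There are at most $\nu^2(h^2D^2+2g)\le L$ labels in all.

A *cell* $c$ carries a vector $y_c\in Y$ and a vector $z_{c,\lambda}\in Y$ for each edge label $\lambda$. Its *pieces* are

$$\xi_{c,\lambda}=P_\lambda z_{c,\lambda},\qquad\xi_{c,(p,j)}=\frac1{2g}\Big(y_c-\sum_{\lambda\in\Lambda_p}P_\lambda z_{c,\lambda}\Big). \tag{3.4}$$

For each $p$, the pieces belonging to $p$ add up to $y_c$.

For a vector $\xi$ made of blocks in $Y$, let $\tau_s(\xi)$ be the sum of the 2-norms of its blocks after the $s$ largest have been removed. Note that $\tau_s(\xi+\xi')\le\tau_s(\xi)+\tau_0(\xi')$.

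LEMMA 3.3. *Suppose that the graph has no $\nu$-clique. For any finite collection of cells, any $y$ and $z$, and any integer $s\ge1$, the pieces (3.4) satisfy*

$$\tau_s(y)\le2^{\nu+1}\tau_{gs}(\xi).$$

*Proof.* First consider one cell $c$ from which at most $g$ pieces have been removed. Let $\rho$ be the sum of the norms of its remaining pieces. Let $Y_p$ be the sum of the ranges of $P_\lambda$ over the removed labels $\lambda\in\Lambda_p$. For each $p$, at least half of the $2g$ equal slack pieces remain. Therefore

$$\sum_p\operatorname{dist}(y_c,Y_p)\le2\rho. \tag{3.5}$$

The removed edge labels involve at most $2g$ of the vectors $\phi_{w,i}$. By (3.3) and Gershgorin's theorem, their Gram matrix has its eigenvalues in $[1/2,3/2]$ once $g\ge8\nu$. Append an orthonormal basis of their orthogonal complement. This gives a basis matrix $\Phi$ for $\mathbb R^h$ with $\kappa(\Phi)\le2$.

In the basis $\Psi=\Phi^{\otimes\nu}$, each $Y_p$ is a coordinate subspace. No basis tensor belongs to all of the $Y_p$. Otherwise each of its $\nu$ factors would be some $\phi_{w,i}$, and the corresponding vertices would be mutually adjacent. Each coordinate of $\Psi^{-1}y_c$ is thus excluded from some $Y_p$, and

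$$\|\Psi^{-1}y_c\|_2\le\sum_p\operatorname{dist}(\Psi^{-1}y_c,\Psi^{-1}Y_p).$$

Since $\kappa(\Psi)\le2^\nu$, inequality (3.5) gives $\|y_c\|_2\le2^{\nu+1}\rho$.

Now remove the $gs$ largest pieces from the whole collection. At most $s$ cells lose more than $g$ pieces. Summing the last inequality over the other cells proves the lemma. □

### 3.3. Passing the pieces to the next level

Guruswami, Umans and Vadhan [14] give explicit bipartite graphs with the following properties. For fixed $b$ and given $K\le N$, there are $N$ left vertices of a common degree $\Delta=(\log N)^{O(1)}$ and at most $\Delta^3K^{1+1/b}$ right vertices. The neighborhood $\Gamma(S)$ of a left set $S$ satisfies

$$|\Gamma(S)|\ge\tfrac78\Delta|S|\qquad\text{whenever }|S|\le K. \tag{3.6}$$

The graph can be constructed in time polynomial in $N$. We may assume that it is simple and that $\Delta\ge16$, by taking sixteen copies of the right side and tagging each neighbor with its edge number. The stated size allows for this.

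Call a zero-one matrix *expanding* if it has $\Delta$ ones per column and satisfies (3.6), with columns as left vertices and rows as right vertices. It acts on vectors with blocks in $Y$ through its Kronecker product with the identity. The next lemma is a version, with deletions, of the 1-norm estimate of Berinde et al. [6].

LEMMA 3.4. *If $H$ is expanding and $\xi$ has at most $K$ nonzero blocks, then*

$$\tau_{\lfloor s/2\rfloor}(\xi)\le\tau_s(H\xi).$$

*Proof.* Let $R$ index the $s$ largest blocks of $H\xi$. Choose a maximal subset $E$ of the support of $\xi$ with $|\Gamma(E)\setminus R|\le\frac34\Delta|E|$. By (3.6), $|E|\le8s/\Delta\le s/2$. Put $R'=R\cup\Gamma(E)$. By maximality, every subset $S$ of the rest of the support satisfies

$$|\Gamma(S)\setminus R'|\ge\tfrac34\Delta|S|.$$

List the nonzero blocks outside $E$ by decreasing norm, $\alpha_1\ge\alpha_2\ge\cdots$. Let $n_i$ count the rows outside $R'$ whose first neighbor in this list is the $i$-th block. Then $n_1+\dots+n_j\ge\frac34\Delta j$ for all $j$.

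In each such row, bound the norm of the sum from below by the norm of its first term minus the norms of the others. Summation by parts gives

$$\tau_s(H\xi)\ge\sum_i(2n_i-\Delta)\alpha_i\ge\frac\Delta2\sum_i\alpha_i\ge\tau_{\lfloor s/2\rfloor}(\xi).\qquad\square$$

We also need bounds on spectral norms, and for this the graphs must be arranged with some care. From now on, $N=KQD^7$, so that $\Delta=\tilde O(1)$.

LEMMA 3.5. *One can construct sets $C_0,\dots,C_t$ of size $\tilde O(KQD^3)$ and zero-one matrices as follows.*

1. *$B$ is an expanding $|C_0|\times N$ matrix with at most $D^4$ ones per row.*
2. *For $0\le\ell<t$ and each label $\lambda$ of either kind, $H_{\ell,\lambda}$ is a $|C_{\ell+1}|\times|C_\ell|$ matrix with $\Delta$ ones per column and at most one per row. In particular, $\|H_{\ell,\lambda}\|_2=\sqrt\Delta$.*
3. *The matrix $H_\ell$ formed by placing all the $H_{\ell,\lambda}$ side by side is expanding.*

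*Proof.* The graph above has $\tilde O(KQ)$ right vertices. Splitting a right vertex and distributing its edges among the copies preserves (3.6). Split each right vertex into as few copies as possible of degree at most $D^4$. This defines $B$ and $C_0$, with $|C_0|\le\tilde O(KQ)+\Delta N/D^4$.

Given $C_\ell$, identify it with a subset of the left vertices of the original graph. In the restricted graph, split the right vertices in the same way into copies of degree at most $L$, obtaining a right side $R_\ell$. At each $a\in R_\ell$, give the incident edges $(c,a)$ distinct numbers $o(c,a)\in\mathbb Z_L$. Identify the labels with distinct elements of $\mathbb Z_L$.

Put $C_{\ell+1}=R_\ell\times\mathbb Z_L$. Column $c$ of $H_{\ell,\lambda}$ has its ones in the rows

$$(a,\ o(c,a)+\lambda),\qquad a\in\Gamma(c).$$

This proves the second assertion. Moreover $|C_{\ell+1}|\le\tilde O(KQL)+\Delta|C_\ell|$. Since $t$ is fixed, all the sets have the stated size. This size is less than $N$, so the construction can be continued.

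Finally, take a set $S$ of at most $K$ columns $(c,\lambda)$ of $H_\ell$, and let $n_c$ of them belong to $c$. They meet at least $\max_{c:\,a\in\Gamma(c)}n_c$ rows with first component $a$. The total number of rows they meet is at least

$$\sum_a\max_{c:\,a\in\Gamma(c)}n_c=\sum_{j\ge1}|\Gamma(\{c:n_c\ge j\})|\ge\tfrac78\Delta|S|.\qquad\square$$

### 3.4. The matrix and its condition number

The unknowns are an input $u\in Y^N$, the vectors $y_\ell,z_\ell$ carried by the cells in $C_\ell$ for $\ell<t$, and $y_t\in Y^{C_t}$. Let $\xi_\ell$ be the pieces (3.4) at level $\ell$. Define the defects

$$f_0=y_0-Bu,\qquad f_{\ell+1}=y_{\ell+1}-\omega^{-1}H_\ell\xi_\ell. \tag{3.7}$$

Put $v=(u,z_0,\dots,z_{t-1})$ and $y=(y_0,\dots,y_t)$, and write (3.7) as

$$f=(I-G)y-Jv.$$

The input has $KQD^8$ scalar components, and the other unknowns have $\tilde O(KQD^7)$. The total $n$ therefore satisfies

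$$KQD^8\le n\le2KQD^8\le D^{7b^2}.$$

By (3.2),

$$Q^2\le n^{2/b},\qquad K/L\ge n/Q^2\ge n^{1-2/b},\qquad D^{-1/2}\le n^{-\mu_0}. \tag{3.8}$$

Let $\Pi$ project onto the input coordinates. Its rank is at least $(1-D^{-1/2})n$, as required.

Let $W$ be the least power of two with $W\ge n^{1/2+\beta}QD$, and define

$$A=\begin{pmatrix}I&0\\-WJ&W(I-G)\end{pmatrix},\qquad\text{so that}\qquad A\begin{pmatrix}v\\y\end{pmatrix}=\begin{pmatrix}v\\Wf\end{pmatrix}. \tag{3.9}$$

In the ordering $u,y_0,z_0,y_1,z_1,\dots,y_t$, this matrix is lower triangular and nonsingular. Its entries are dyadic rationals with $O(\log n)$ bits. Every step of its construction takes time polynomial in $n$, with an exponent independent of $\nu$.

Write $\bar H_{\ell,p}=(2g)^{-1}\sum_jH_{\ell,(p,j)}$. The only nonzero blocks of $G$ map level $\ell$ to level $\ell+1$, and they equal $\omega^{-1}\sum_p\bar H_{\ell,p}\otimes I$. Thus

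$$\|G\|_2\le\nu^2\sqrt\Delta/\omega\le\tfrac12,\qquad\operatorname{wd}(G)=\tilde O(g). \tag{3.10}$$

The matrix $J$ is block diagonal. Its first block is $B\otimes I$, of norm at most $\sqrt\Delta D^2$. Each other block consists of at most $L$ matrices

$$\omega^{-1}(H_{\ell,\lambda}-\bar H_{\ell,p})\otimes P_\lambda,\qquad\lambda\in\Lambda_p,$$

placed side by side. Each of these has norm at most $2\sqrt\Delta$ and width at most $(2g+1)\Delta D$. Hence

$$\|J\|_2=\tilde O(D^2),\qquad\operatorname{wd}(J)\le D^5. \tag{3.11}$$

It follows that $\operatorname{wd}(A)\le Q$ and $\|A\|_2=\tilde O(WD^2)$. Also

$$A^{-1}=\begin{pmatrix}I&0\\(I-G)^{-1}J&W^{-1}(I-G)^{-1}\end{pmatrix}$$

has norm $\tilde O(D^2)$. Therefore $\kappa(A)=\tilde O(n^{1/2+\beta}QD^5)\le n^{1/2+\beta}Q^2$. With (3.8), this proves the first assertion of Proposition 3.2.

### 3.5. Case of a graph with a clique

Let $w^{(1)},\dots,w^{(\nu)}$ be a clique. Call $(p,w^{(a)},i,w^{(a')},i')$, where $p=(a,a')$, a *clique label*. For each $p$, the projectors of its $h^2$ clique labels are mutually orthogonal and add up to the identity.

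Define a map $Z:y\mapsto v$ as follows. In every cell at a level $\ell<t$, set $z_{c,\lambda}=P_\lambda y_c$ for the clique labels. Set all other components of $v$ to zero. Then $\|Z\|_2\le\nu$ and $\operatorname{wd}(Z)\le\nu^2h^2D\le D^2$.

With this choice all slack pieces vanish. The only nonzero blocks of $T=G+JZ$ map level $\ell$ to level $\ell+1$, and they equal

$$\omega^{-1}\sum_{\lambda\text{ a clique label}}H_{\ell,\lambda}\otimes P_\lambda .$$

Consider the orthonormal basis $\phi_{w^{(1)},i_1}\otimes\cdots\otimes\phi_{w^{(\nu)},i_\nu}$ of $Y$. For each $p$, a basis tensor is fixed by one clique projector and annihilated by the others. In this basis, $T$ is a direct sum of $D$ matrices whose blocks are $\omega^{-1}$ times a sum of $\binom\nu2$ matrices $H_{\ell,\lambda}$. So $\|T\|_2\le1/2$, and in this basis $T$ has width at most $\nu^2\Delta$.

Since $T^{t+1}=0$, the matrix $(I-T)^{-1}=\sum_{j\le t}T^j$ has width $\tilde O(1)$ in the same basis. The change of basis has width at most $D$, and it is needed only once on each side. In the original coordinates, therefore,

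$$\|(I-T)^{-1}\|_2\le2,\qquad\operatorname{wd}((I-T)^{-1})=\tilde O(D^2).$$

We take $k$ terms of the Neumann series of $G$ and use the clique to remove the remaining defect exactly. Put

$$R=\begin{pmatrix}0\\\sum_{j<k}G^j\end{pmatrix}+\begin{pmatrix}Z\\I\end{pmatrix}(I-T)^{-1}G^k,\qquad M=\begin{pmatrix}I&0\\0&0\end{pmatrix}+R\begin{pmatrix}J&W^{-1}I\end{pmatrix}.$$

Then $\begin{pmatrix}-J&I-G\end{pmatrix}R=(I-G^k)+G^k=I$, and (3.9) gives

$$AM-I=\begin{pmatrix}Z(I-T)^{-1}G^k\\0\end{pmatrix}\begin{pmatrix}J&W^{-1}I\end{pmatrix}.$$

By (3.2), (3.10) and (3.11),

$$\|I-AM\|_2=\tilde O(\omega^{-k}D^2)\le D^{-1},\qquad\operatorname{wd}(M)=\tilde O(g^kD^9)\le Q^2 .$$

Each of $G,J,Z,T$ maps an unknown only to later unknowns, so $M$ is lower triangular. With (3.8), this proves the second assertion of Proposition 3.2.

### 3.6. Case of a graph without a clique

Let $x=(v,y)$ have at most $n^{1-2/b}\le K/L$ nonzeros. A cell has at most $L$ pieces, so $u$, $y_t$ and each $\xi_\ell$ have at most $K$ nonzero blocks.

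Put $\theta_\ell=\tau_{g^\ell}(y_\ell)$. Since $g^t=K$, we have $\theta_t=0$. Lemmas 3.3 and 3.4, followed by (3.7), give

$$\begin{aligned}\theta_\ell&\le2^{\nu+1}\tau_{g^{\ell+1}}(\xi_\ell)\\&\le2^{\nu+1}\tau_{g^{\ell+1}}(H_\ell\xi_\ell)\\&\le2^{\nu+1}\omega\,\big(\theta_{\ell+1}+\tau_0(f_{\ell+1})\big).\end{aligned}$$

Lemma 3.4 with $s=1$ gives $\tau_0(u)\le\tau_1(Bu)\le\theta_0+\tau_0(f_0)$. Combining these inequalities,

$$\|u\|_2\le\tau_0(u)\le(2^{\nu+1}\omega)^t\,\tau_0(f)\le DQ\sqrt n\,\|f\|_2 .$$

The last step uses $\omega^t=Q$, $2^{(\nu+1)t}\le D$ and the Cauchy–Schwarz inequality. Finally, $\|\Pi Ax\|_2=\|u\|_2$ and $W\|f\|_2\le\|Ax\|_2$. The choice of $W$ yields (3.1), and Proposition 3.2 is proved. □

### 3.7. Proof of Theorem 3.1

Choose $b$ with $2/b\le\delta/4$. Apply Proposition 3.2 with $\beta'=\beta/\gamma+\delta/4$ in place of $\beta$, and call the resulting order $m$. Let $A$ and $\Pi$ now be direct sums of $\lceil m^{1/\gamma-1}\rceil$ copies of the resulting matrices. Their order $n$ satisfies $n^\gamma/2\le m\le n^\gamma$, and we may assume that it is large.

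The required bounds on $\operatorname{wd}(A)$ and $\kappa(A)$ follow at once. If there is a clique, then case 1 holds for any $\mu<\gamma\mu_0$.

Suppose that there is no clique. Applying (3.1) to each copy gives

$$\|\Pi Ax\|_2\le\eta\|Ax\|_2,\qquad\eta=m^{-\beta'}\le n^{-\beta}/2, \tag{3.12}$$

for every $x$ with at most $m^{1-\delta/4}$ nonzeros. Let $M$ have at most $n^{1+\gamma-\delta}$ nonzeros, and let $S$ index its columns with at most $m^{1-\delta/4}$ nonzeros. Then $|S|\ge n-2n^{1-3\delta/4}$. If $j\in S$ and $\Pi e_j=e_j$, then

$$\|e_j-Am_j\|_2^2\ge1-2\eta\|Am_j\|_2+\|Am_j\|_2^2\ge1-\eta^2 .$$

All but $2n^{1-3\delta/4}+nm^{-\mu_0}$ columns are of this kind. The Frobenius bound follows for any $\mu<\min\{\gamma\mu_0,3\delta/4,2\beta\}$.

Next let $X$ consist of the columns of $AM$ indexed by $S$. The null space of $(I-\Pi)X$ has dimension at least $|S|-nm^{-\mu_0}\ge n/2$, and $\Pi X$ agrees with $X$ on it. Thus, by (3.12),

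$$\frac n2\,\sigma_{\min}(AM)^2\le\|\Pi X\|_F^2\le\eta^2n\|AM\|_2^2 .$$

Hence $\kappa(AM)\ge n^\beta$, and case 2 holds.

An algorithm that distinguishes the two cases would therefore decide $\nu$-clique in time $O(q^a)$ for every fixed $\nu\ge3$, with $a$ independent of $\nu$. This contradicts ETH by the following standard argument.

Under ETH there is an $\epsilon_1>0$ such that 3-colorability of graphs with $V$ vertices cannot be decided in time $O(2^{\epsilon_1V})$ [15]. Divide the vertices into $\nu$ nearly equal groups. Form a new graph whose vertices are the proper colorings of single groups, and join compatible colorings of different groups. It has at most $\nu3^{\lceil V/\nu\rceil}$ vertices, and its $\nu$-cliques are the proper colorings of the original graph. Taking $\nu$ large gives the contradiction. □

## 4. Variations and consequences

### 4.1. Exchange strategies and self-preconditioning

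Theorem 3.1 places no restriction on how a pattern is chosen. It covers exchanges, adaptive dropping and self-preconditioning. It even covers methods that begin by computing $A^{-1}$ exactly.

COROLLARY 4.1. *Fix $C\ge1$ and $\epsilon,\theta\in(0,1)$, and assume ETH. No polynomial-time algorithm returns, for all $A$ and $s$ such that $\operatorname{wd}(A)\le s$ and (1.2) can be satisfied, a matrix $M$ with $\|I-AM\|_F^2\le0.99\,n$ and at most*

$$Cn\,(s\log n)^C\max\{\kappa^2,n\}^{1-\theta}$$

*nonzeros.*

*Proof.* In Theorem 3.1 take $\gamma=1$ and $\beta=\delta$, and set $s=\lceil n^\delta\rceil$. Then $\kappa^2\le n^{1+4\delta}$. For small $\delta$ and large $n$, the displayed bound is below $n^{2-\delta}$.

Run the algorithm for its allotted time, and check the number of nonzeros and the residual of its output. The check succeeds in case 1 and fails in case 2. □

Under ETH, then, an exchange strategy cannot improve the worst-case power of $\kappa$ in Proposition 2.2. This remains true if it is allowed any fixed power of $s$ in return.

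### 4.2. Symmetric positive definite matrices

The ill-conditioning of (3.9) comes mainly from its row weights, so one might hope to avoid the difficulty by scaling. In the positive definite case the obstruction survives every symmetric diagonal scaling and reordering. It applies in particular to the factorized preconditioners of Kolotilina and Yeremin [16].

COROLLARY 4.2. *Fix rational numbers $0<\delta<\gamma\le1$ and $\beta>0$, and assume ETH. For some $\mu>0$, no polynomial-time algorithm distinguishes the following cases for symmetric positive definite matrices $S$ with $\operatorname{wd}(S)\le n^\delta$ and $\kappa(S)\le n^{\gamma+\beta+\delta}$.*

1. *There is a triangular $F$ such that $F$ and $FF^T$ have width at most $n^\delta$ and $\|I-F^TSF\|_2\le3n^{-\mu}$.*
2. *Every square $F$ with at most $n^{1+\gamma-\delta}$ nonzeros has $\kappa(F^TSF)\ge n^\beta$. Every symmetric positive definite $P$ with at most that many nonzeros has $\lambda_{\max}(SP)/\lambda_{\min}(SP)\ge n^{\beta/2}$.*

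*Proof.* Apply Theorem 3.1 with $\beta/2$ and $\delta/2$, and put $S=A^TA$. In case 1 take $F=M$. In case 2 use $\kappa(F^TSF)=\kappa(AF)^2$. For the last assertion, $SP$ is similar to the positive definite matrix $A(PA^T)$, and $PA^T$ has at most $n^{1+\gamma-\delta/2}$ nonzeros. □

### 4.3. Products of sparse factors

Chow and Saad [8, §2.4] also propose keeping $M=M_1\cdots M_j$ in product form. If each factor has at most *lfil* nonzeros per column, then $M$ has at most $n\cdot\mathit{lfil}^{\,j}$ nonzeros. Case 2 of Theorem 3.1 therefore excludes such products when $\mathit{lfil}\le n^{(\gamma-\delta)/j}$.

The bound weakens as the number of factors grows, and for our matrices it must. Forward substitution by levels writes the inverse of (3.9) as a product of $t+2$ sparse matrices. The theorem concerns the search for an approximate inverse, and does not say that these linear systems are hard to solve. Nor does it cover independent left and right preconditioners.

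## 5. Conclusion

When a sparse approximate inverse exists, one of comparable quality can be found by allowing about $\kappa^2$ times as much fill-in. Under ETH, no polynomial-time method guarantees a lower power of $\kappa$. Under the same hypothesis, once $\kappa$ exceeds $\sqrt n$ by a small power of $n$, one cannot even decide whether the storage required is nearly linear or nearly quadratic.

These are worst-case statements, and they leave room for better methods on the matrices of particular applications. Two questions remain open here. The first is whether Theorem 3.1 holds assuming only $\mathrm P\ne\mathrm{NP}$. The second is whether, for every sparse $A$ satisfying (1.2), a long product of sparse factors that avoids the factor $\kappa^2$ can be found efficiently.

## REFERENCES

[1] E. Amaldi and V. Kann, *On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems*, Theoret. Comput. Sci., 209 (1998), pp. 237–260.

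[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, J. Comput. System Sci., 54 (1997), pp. 317–331.

[3] S. Arora, E. Hazan, and S. Kale, *A fast random sampling algorithm for sparsifying matrices*, in Proc. APPROX-RANDOM, 2006, pp. 272–279.

[4] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, J. Mach. Learn. Res., 22 (2021).

[5] M. W. Benson and P. O. Frederickson, *Iterative solution of large sparse linear systems arising in certain multidimensional approximation problems*, Utilitas Math., 22 (1982), pp. 127–140.

[6] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, in Proc. 46th Allerton Conference, 2008, pp. 798–805.

[7] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, *Inapproximability of finding sparse vectors in codes, subspaces, and lattices*, arXiv:2410.02636.

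[8] E. Chow and Y. Saad, *Approximate inverse preconditioners via sparse-sparse iterations*, SIAM J. Sci. Comput., 19 (1998), pp. 995–1023.

[9] J. D. F. Cosgrove, J. C. Díaz, and A. Griewank, *Approximate inverse preconditioning for sparse linear systems*, Intl. J. Comp. Math., 44 (1992), pp. 91–110.

[10] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, in Proc. 28th Conference on Learning Theory, 2015; arXiv:1412.4832.

[11] L.-A. Gottlieb and T. Neylon, *Matrix sparsification and the sparse null space problem*, arXiv:1008.1498.

[12] M. J. Grote and T. Huckle, *Parallel preconditioning with sparse approximate inverses*, SIAM J. Sci. Comput., 18 (1997), pp. 838–853.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] V. Guruswami, C. Umans, and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM, 56 (2009), article 20.

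[15] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[16] L. Yu. Kolotilina and A. Yu. Yeremin, *Factorized sparse approximate inverse preconditionings I. Theory*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 45–58.

[17] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, Cambridge, 1997.

[18] H. Lin, V. Mirrokni, and D. P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[19] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995), pp. 227–234.

[20] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., 20 (2010), pp. 2807–2832.

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.
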